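# Each Aggregation Erases One Component: A Short Convergence Analysis of Hierarchical SGD

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hierarchical SGD (H-SGD) averages the workers' models often within groups and rarely across groups. Wang, Wang, Chen and Ji proved a convergence bound for it, for non-convex objectives and non-IID data, that charges the divergence between groups to the global period and the divergence within each group only to that group's local period. We give a short, self-contained proof of this theorem, with smaller constants and a wider range of learning rates. The disagreement among workers splits into orthogonal components, one per server, and an aggregation erases the component of its server. One estimate then covers all servers and replaces the two coupled estimates of earlier proofs. The same argument handles any number of levels. We also show that the companion "sandwich" bound for random grouping fails when the grouping is drawn once, and holds when it is redrawn in every global round.

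## 1 Introduction

Distributed stochastic gradient descent (SGD) lets $n$ workers, each with its own loss $F_j$, solve

$$
\min_{\mathbf w\in\mathbb R^d} f(\mathbf w):=\frac1n\sum_{j=1}^nF_j(\mathbf w). \tag{1}
$$

Local SGD saves communication by averaging their models only periodically (McMahan et al. 2017; Stich 2019). Between averages the models drift apart, especially when the data are non-IID. Hierarchical SGD (H-SGD) limits this drift with cheap intermediate averages. A local server averages the models of group $i$ every $I_i$ iterations, and a global server averages all models every $G$ iterations.

Wang et al. (2022) quantified the benefit. Their main theorem (their Theorem 1) splits data heterogeneity into an *upward* divergence between groups and *downward* divergences within groups. The first is multiplied by $G^2$, and the others only by $I_i^2$. The proof bounds the drift between groups in terms of the drift within groups, bounds the latter separately, and substitutes one result into the other. The most compact derivation we know of a bound of this form is due to Zhang et al. (2022). It uses matrix notation and a common local period, and it has the same two stages.

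In this paper we show that one stage suffices. We treat the global server and the local servers alike, and we compare every gradient with its value at one point, the average of all models. This leaves a single error term. The servers see orthogonal pieces of it, and by Pythagoras' theorem these pieces together are controlled by the drift that we are estimating. Table 1 compares the three proofs.

**Table 1: Proofs of the two-level bound.**

| Paper | Local periods | Limit on $\gamma GL$ | Gradients compared at | Drift estimates |
|---|---|---|---|---|
| Wang et al. (2022) | one per group | $1/(2\sqrt6)$ | group and global averages | two, coupled |
| Zhang et al. (2022), fully connected servers | common | $1/(2\sqrt6)$ | group and global averages | two, coupled |
| This paper | one per group | $1/(2\sqrt3)$ | global average | one |

Here $\gamma$ is the learning rate and $L$ is the smoothness constant.

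**Main Contributions.**

- We prove the main theorem of Wang et al. for arbitrary group sizes, local periods and horizons, with their constants $80/3$ and $40$ both replaced by $4$ (Theorem 1). The entire proof is Appendix A.
- We give a counterexample to their bound for a random grouping drawn once (Proposition 1), and we prove that bound for a grouping redrawn in each global round (Theorem 2).
- We obtain the fixed-grouping bound for any number of levels with no further estimate (Theorem 3).

## 2 Related Works

Several ingredients below are standard. Following the average model, and reducing convergence to a bound on the drift around it, is the usual approach to local and decentralized SGD (Lian et al. 2017; Stich 2019; Yu, Jin, and Yang 2019; Koloskova et al. 2020). In those single-level settings it is also usual to compare gradients at the average model and to absorb the resulting error. Averaging is written as multiplication by a matrix in Lian et al. (2017) and Wang and Joshi (2021).

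Early analyses of H-SGD treat IID data (Zhou and Cong 2019; Castiglia, Das, and Patterson 2021) or exact gradients (Liu et al. 2020). The two divergences and the form of the bound are due to Wang et al. (2022). Later work covers gossip between servers (Zhang et al. 2022), partial participation (Jiang and Zhu 2024) and ring topologies (Zhou, Li, and Lyu 2026).

The orthogonal split into within-group and between-group parts is the classical analysis of variance. Wang et al. state it for gradients. Guo et al. (2022) and Zhang et al. (2022) track the corresponding two parts of the drift. Rodio et al. (2025, Lemma 1) use their orthogonality explicitly, for a method that gossips within groups at every iteration. Our contribution is to use one projection per server together with one reference point, so that the levels need no separate estimates.

## 3 H-SGD Setup

The workers form $N$ disjoint groups $\mathcal V_1,\dots,\mathcal V_N$ of sizes $n_1,\dots,n_N$. Group $i$ has loss $f_i:=\frac1{n_i}\sum_{j\in\mathcal V_i}F_j$ and a local period $I_i$ that divides $G$.

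> **Algorithm 1: H-SGD.** All workers start from a fixed $\bar{\mathbf w}^0$. For $t=0,1,\dots,T-1$:
>
> 1. Each worker $j$ sets $\mathbf w_j^{t+1}\leftarrow\mathbf w_j^t-\gamma\,\mathbf g(\mathbf w_j^t,\zeta_j^t)$.
> 2. In each group $i$ with $I_i\mid t+1$, the models are replaced by their average.
> 3. If $G\mid t+1$, all $n$ models are replaced by their average.

Given the past, the samples $\zeta_j^t\sim\mathcal D_j$ are independent across workers, and $\mathbb E_{\zeta\sim\mathcal D_j}\mathbf g(\mathbf w,\zeta)=\nabla F_j(\mathbf w)$. This is the sampling model used in the proof of Wang et al. We write $\bar{\mathbf w}^t:=\frac1n\sum_j\mathbf w_j^t$, $f^0:=f(\bar{\mathbf w}^0)$ and $f^*:=\inf f>-\infty$.

Step 3 gives group $i$ the weight $n_i/n$, as the proof of Wang et al. does. Their pseudocode prints the weight $1/N$, which is the same for equal groups. For unequal groups the theorem needs $n_i/n$. To see this, use exact gradients, one group with $F_1=\frac12(w-2)^2$, and another with $F_2=F_3=\frac12(w+1)^2$. Then $f'(w)=w$, but with weights $1/N$ the global model tends to $1/2$ however small $\gamma$ is.

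## 4 Convergence Analysis for Two-level H-SGD

We list the assumptions, state the bound for a fixed grouping, and then turn to random grouping.

### 4.1 Assumptions

The assumptions are those of Wang et al. (2022).

**Assumption 1.** The following hold for all $i,j,\mathbf w,\mathbf w'$.

a) **Lipschitz gradient:** $\|\nabla F_j(\mathbf w)-\nabla F_j(\mathbf w')\|\le L\|\mathbf w-\mathbf w'\|$.

b) **Bounded variance:** $\mathbb E_{\zeta\sim\mathcal D_j}\|\mathbf g(\mathbf w,\zeta)-\nabla F_j(\mathbf w)\|^2\le\sigma^2$.

c) **Bounded upward divergence:** $\sum_{i=1}^N\frac{n_i}{n}\|\nabla f_i(\mathbf w)-\nabla f(\mathbf w)\|^2\le\epsilon^2$.

d) **Bounded downward divergence:** $\frac1{n_i}\sum_{j\in\mathcal V_i}\|\nabla F_j(\mathbf w)-\nabla f_i(\mathbf w)\|^2\le\epsilon_i^2$.

For random grouping, c) and d) are replaced by a condition that does not involve the groups.

**Assumption 2 (Bounded global divergence).** $\frac1n\sum_{j=1}^n\|\nabla F_j(\mathbf w)-\nabla f(\mathbf w)\|^2\le\tilde\epsilon^2$ for all $\mathbf w$.

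### 4.2 Convergence Analysis

**Technical Challenge.** A single-level analysis traces all drift back to the last global aggregation, and so multiplies every divergence by $G^2$. The heterogeneity and noise within group $i$ must be traced back only $I_i$ steps. Earlier proofs achieve this by running a second local SGD analysis around each group average. However, the error caused by evaluating gradients at the wrong point does not need such care. It can be charged to $G$ at every server, because $\gamma GL$ is small in any case. This is why one reference point is enough.

**Theorem 1.** *Under Assumption 1, let $0<\gamma\le\frac1{2\sqrt3\,GL}$. Then for every $T\ge1$, Algorithm 1 satisfies*

$$
\begin{aligned}
\frac1T\sum_{t=0}^{T-1}\mathbb E\|\nabla f(\bar{\mathbf w}^t)\|^2\le{}&\frac{2(f^0-f^*)}{\gamma T}+\frac{\gamma L\sigma^2}{n}\\
&+4\gamma^2L^2\Big(G\,\frac{N-1}{n}\,\sigma^2+G^2\epsilon^2\Big)\\
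&+4\gamma^2L^2\sum_{i=1}^N\Big(I_i\,\frac{n_i-1}{n}\,\sigma^2+\frac{n_i}{n}I_i^2\epsilon_i^2\Big).
\end{aligned}\tag{2}
$$

**Remark 1.** Theorem 1 of Wang et al. assumes $\gamma<1/(2\sqrt6\,GL)$. Its conclusion is (2) with the factor $4$ replaced by $80/3$ on the noise terms and by $40$ on the divergence terms. It therefore follows from (2) term by term.

**Remark 2.** The second and third lines of (2) are instances of one expression. In the proof, each server is assigned a subspace of $\mathbb R^n$, and the factors $N-1$ and $n_i-1$ are the dimensions of these subspaces. A single trace formula gives these noise terms and also the term $\gamma L\sigma^2/n$.

### 4.3 H-SGD with Random Grouping

Let $n\ge2$, let all groups have size $n/N$ and period $I$, and let the grouping $\mathsf S$ be uniformly random. Put

$$
\rho:=\frac{N-1}{n-1},\qquad V:=\frac{(N-1)G+(n-N)I}{n}\,\sigma^2,\qquad U:=\big(\rho G^2+(1-\rho)I^2\big)\tilde\epsilon^2 .
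$$

Both $V$ and $U$ lie between their values for local SGD with periods $I$ and $G$. Wang et al. call this the sandwich behavior. Their Theorem 2 states that if $\mathsf S$ is drawn once and $\gamma\le1/(2\sqrt6\,GL)$, then

$$
\frac1T\sum_{t=0}^{T-1}\mathbb E\|\nabla f(\bar{\mathbf w}^t)\|^2\le\frac{2(f^0-f^*)}{\gamma T}+\frac{\gamma L\sigma^2}{n}+\gamma^2L^2(c_1V+c_2U) \tag{3}
$$

with $c_1=80/3$ and $c_2=40$, where the expectation includes $\mathsf S$.

Their proof computes the expected divergences at a fixed point $\mathbf w$, and then uses the result at the iterates. But the iterates depend on $\mathsf S$, and they can settle in a region where the chosen grouping is bad.

**Proposition 1.** *Let $G\ge6$ be even, $n=G^2$, $N=2$, $I=1$ and $\gamma=1/(5G)$. There are losses on $\mathbb R$ satisfying Assumptions 1a, 1b and 2 with $L=1$, $\sigma=0$, $\tilde\epsilon=2$ and $f^*>-\infty$, for which the following holds. For every grouping into two equal groups, Algorithm 1 started at $0$ has $|f'(\bar w^t)|=1/25$ for all $t$.*

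In this example the left side of (3) equals $1/625$. Since $U=8$, the right side tends to $8c_2/(25G^2)$ as $T\to\infty$. So (3) fails for $c_2=40$, $G=100$ and large $T$, and no other absolute constant repairs it. Redrawing the groups does repair it.

**Theorem 2.** *Under Assumptions 1a, 1b and 2, let a new uniformly random grouping be drawn, independently of the past, at each time $t=0,G,2G,\dots$. If $0<\gamma\le\frac1{2\sqrt3\,GL}$, then (3) holds for every $T\ge1$ with $c_1=c_2=8$.*

Both statements are proved in Appendix B. Neither is needed for Theorem 1.

## 5 H-SGD with More Than Two Levels

An $M$-level hierarchy is a sequence of partitions $\mathcal C_0,\dots,\mathcal C_M$ of the workers, each refining the one before. The partition $\mathcal C_\ell$ has $m_\ell$ blocks, possibly of different sizes, with $m_0=1$ and $m_M=n$. Every $P_\ell$ iterations the models are averaged within each block of $\mathcal C_{\ell-1}$, and $P_{\ell+1}$ divides $P_\ell$.

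For a block $\mathcal V\in\mathcal C_\ell$, let $f_{\mathcal V}$ be the average loss of its workers, and let $\mathcal V^+$ be the block of $\mathcal C_{\ell-1}$ that contains it. The divergence at level $\ell$ is

$$
D_\ell(\mathbf w):=\sum_{\mathcal V\in\mathcal C_\ell}\frac{|\mathcal V|}{n}\|\nabla f_{\mathcal V}(\mathbf w)-\nabla f_{\mathcal V^+}(\mathbf w)\|^2 .
$$

**Theorem 3.** *Under Assumptions 1a and 1b, let $0<\gamma\le\frac1{2\sqrt3\,P_1L}$. Then for every fixed hierarchy and every $T\ge1$,*

$$
\begin{aligned}
\frac1T\sum_{t=0}^{T-1}\mathbb E\|\nabla f(\bar{\mathbf w}^t)\|^2\le{}&\frac{2(f^0-f^*)}{\gamma T}+\frac{\gamma L\sigma^2}{n}\\
&+4\gamma^2L^2\Big[\sum_{\ell=1}^MP_\ell\frac{m_\ell-m_{\ell-1}}{n}\sigma^2+\sup_{\mathbf w}\sum_{\ell=1}^MP_\ell^2D_\ell(\mathbf w)\Big].
\end{aligned}\tag{4}
$$

**Remark 3.** Each level is charged only its own period. Appendix C shows that (4) implies the multi-level fixed-grouping bound of Wang et al. (their Theorem D.1). We make no claim about their multi-level random-grouping bound, whose proof uses the step discussed in Section 4.3.

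## 6 Conclusion

Each server of H-SGD periodically erases one orthogonal component of the disagreement among workers. With this description, the usual single-level drift argument proves the hierarchical bound, at any depth. For random grouping, the sandwich bound holds when groups are redrawn in every global round, and it can fail when they are kept.

# Appendix

## A Proofs for the Two-level Fixed Grouping Case

This appendix proves Theorem 1. For an $n\times d$ matrix $X$ with rows $\mathbf x_j$, put $\|X\|_n^2:=\frac1n\sum_j\|\mathbf x_j\|^2$. Let $J:=\frac1n\mathbf 1\mathbf 1^\top$, which replaces every row by the average row.

Let $W^t$ have rows $\mathbf w_j^t$. Write the matrix of stochastic gradients as $H^t+R^t+Z^t$, with rows

$$
H_j^t:=\nabla F_j(\bar{\mathbf w}^t),\qquad R_j^t:=\nabla F_j(\mathbf w_j^t)-\nabla F_j(\bar{\mathbf w}^t),\qquad Z_j^t:=\mathbf g(\mathbf w_j^t,\zeta_j^t)-\nabla F_j(\mathbf w_j^t).
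$$

All second moments are finite, by Assumptions 1a and 1b and induction on $t$. Define the drift $\Delta_t:=\mathbb E\|W^t-JW^t\|_n^2$. Assumption 1a gives

$$
\mathbb E\|R^t\|_n^2\le L^2\Delta_t. \tag{A.1}
$$

Let $Q$ be a fixed orthogonal projection of $\mathbb R^n$. Then $\|QX\|_n^2=\frac1n\sum_{j,j'}Q_{jj'}\langle\mathbf x_j,\mathbf x_{j'}\rangle$, and the diagonal entries of $Q$ are nonnegative with sum $\operatorname{rank}Q$. Distinct noise vectors $Z_j^s$ are uncorrelated, so

$$
\mathbb E\Big\|\sum_{s=a}^{b-1}QZ^s\Big\|_n^2=\frac1n\sum_{s=a}^{b-1}\sum_{j=1}^nQ_{jj}\,\mathbb E\|Z_j^s\|^2\le(b-a)\,\frac{\operatorname{rank}Q}{n}\,\sigma^2. \tag{A.2}
$$

### A.1 One Projection per Server

Let $\bar{\mathbf x}$ be the average row of $X$, and $\bar{\mathbf x}_i$ the average over $\mathcal V_i$. Define orthogonal projections $Q_0,\dots,Q_N$ of $\mathbb R^n$, of ranks $r_0,\dots,r_N$, as follows.

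- $Q_0$ projects onto the zero-sum vectors that are constant on each group. Row $j\in\mathcal V_i$ of $Q_0X$ is $\bar{\mathbf x}_i-\bar{\mathbf x}$, and $r_0=N-1$.
- For $i\ge1$, $Q_i$ projects onto the zero-sum vectors supported on $\mathcal V_i$. Row $j\in\mathcal V_i$ of $Q_iX$ is $\mathbf x_j-\bar{\mathbf x}_i$, the other rows vanish, and $r_i=n_i-1$.

These subspaces are mutually orthogonal, and adding the rows gives $\mathbf x_j-\bar{\mathbf x}$. Thus

$$
Q_kQ_{k'}=0\quad(k\ne k'),\qquad\sum_kQ_k=\mathrm{Id}-J. \tag{A.3}
$$

Averaging group $i$ subtracts $Q_iX$ from $X$, and averaging all workers subtracts every $Q_kX$. With $I_0:=G$, Algorithm 1 therefore reads

$$
W^{t+1}=\Big(\mathrm{Id}-\sum_{k:\ I_k\mid t+1}Q_k\Big)\big(W^t-\gamma(H^t+R^t+Z^t)\big). \tag{A.4}
$$

### A.2 Bounding the Drift

Multiply (A.4) by $Q_k$. The component $Q_kW^t$ is zero whenever $I_k\mid t$, including at $t=0$, and it accumulates gradients in between:

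$$
Q_kW^t=-\gamma\sum_{s=I_k\lfloor t/I_k\rfloor}^{t-1}\big(Q_kZ^s+Q_kH^s+Q_kR^s\big).
$$

This sum has fewer than $I_k$ terms, and each $s$ occurs in it for fewer than $I_k$ values of $t$. Use $\|a+b+c\|^2\le3(\|a\|^2+\|b\|^2+\|c\|^2)$, then (A.2) for the noise and Cauchy–Schwarz for the other two sums. This gives

$$
\sum_{t<T}\mathbb E\|Q_kW^t\|_n^2\le3\gamma^2\sum_{t<T}\Big(I_k\frac{r_k}{n}\sigma^2+I_k^2\,\mathbb E\|Q_kH^t\|_n^2+G^2\,\mathbb E\|Q_kR^t\|_n^2\Big),
$$

where we used $I_k\le G$ in the last term only.

Now sum over $k$. By (A.3) and (A.1), we have $\sum_k\mathbb E\|Q_kW^t\|_n^2=\Delta_t$ and $\sum_k\mathbb E\|Q_kR^t\|_n^2\le L^2\Delta_t$. Hence

$$
\sum_{t<T}\Delta_t\le3\gamma^2\sum_{t<T}B_t+3\gamma^2G^2L^2\sum_{t<T}\Delta_t,\qquad B_t:=\sum_k\Big(I_k\frac{r_k}{n}\sigma^2+I_k^2\,\mathbb E\|Q_kH^t\|_n^2\Big).
$$

Since $3\gamma^2G^2L^2\le\frac14$, we conclude that

$$
\sum_{t<T}\Delta_t\le4\gamma^2\sum_{t<T}B_t. \tag{A.5}
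$$

### A.3 Obtaining the Final Result

What remains is the standard descent step. Let $\mathbf u^t:=\frac1n\sum_j\nabla F_j(\mathbf w_j^t)$ and $\bar{\mathbf z}^t:=\frac1n\sum_jZ_j^t$. Aggregation preserves the average model, so $\bar{\mathbf w}^{t+1}=\bar{\mathbf w}^t-\gamma(\mathbf u^t+\bar{\mathbf z}^t)$. The noise $\bar{\mathbf z}^t$ has mean zero given the past, and $\mathbb E\|\bar{\mathbf z}^t\|^2\le\sigma^2/n$ by (A.2) with $Q=J$. As $\nabla f$ is $L$-Lipschitz,

$$
\mathbb Ef(\bar{\mathbf w}^{t+1})\le\mathbb Ef(\bar{\mathbf w}^t)-\gamma\,\mathbb E\langle\nabla f(\bar{\mathbf w}^t),\mathbf u^t\rangle+\frac{\gamma^2L}{2}\Big(\mathbb E\|\mathbf u^t\|^2+\frac{\sigma^2}{n}\Big).
$$

The difference $\mathbf u^t-\nabla f(\bar{\mathbf w}^t)$ is the average row of $R^t$. So the identity $2\langle a,b\rangle=\|a\|^2+\|b\|^2-\|a-b\|^2$ and (A.1) give

$$
2\,\mathbb E\langle\nabla f(\bar{\mathbf w}^t),\mathbf u^t\rangle\ge\mathbb E\|\nabla f(\bar{\mathbf w}^t)\|^2+\mathbb E\|\mathbf u^t\|^2-L^2\Delta_t.
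$$

Substitute this, sum over $t<T$, and apply (A.5):

$$
\begin{aligned}
&\sum_{t<T}\mathbb E\|\nabla f(\bar{\mathbf w}^t)\|^2+(1-\gamma L)\sum_{t<T}\mathbb E\|\mathbf u^t\|^2\\
&\qquad\le\frac2\gamma\big(f^0-\mathbb Ef(\bar{\mathbf w}^T)\big)+T\frac{\gamma L\sigma^2}{n}+4\gamma^2L^2\sum_{t<T}B_t.
\end{aligned}\tag{A.6}
$$

Assumptions 1c and 1d at the point $\bar{\mathbf w}^t$ say exactly that $\|Q_0H^t\|_n^2\le\epsilon^2$ and $\|Q_iH^t\|_n^2\le\frac{n_i}{n}\epsilon_i^2$. Insert these bounds and the ranks $r_k$ into $B_t$. Using $\gamma L\le1$ and $f\ge f^*$, and dividing by $T$, we obtain (2). ∎

## B Proofs for the Two-level Random Grouping Case

### B.1 Proof of Proposition 1

We place one trap for each grouping along a line on which $f$ has constant slope. Let $s^{(1)},\dots,s^{(K)}$ be all the zero-sum vectors in $\{\pm1\}^n$. Let $\alpha:=1/25$ and $h(x):=\max\{0,2-|x+1|\}$. Define $F_j$ by $F_j(0)=0$ and

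$$
F_j'(w):=-\alpha+\max\{0,w-4K-1\}+\sum_{m=1}^Ks_j^{(m)}h(w-4m),
$$

and use exact gradients. The $m$-th bump is supported on $[4m-3,4m+1]$. These intervals and $[4K+1,\infty)$ have disjoint interiors, so $F_j'$ is $1$-Lipschitz. Averaging over $j$ gives $f'(w)=-\alpha+\max\{0,w-4K-1\}$. Hence $f$ is bounded below and $|F_j'-f'|\le2$.

Fix a grouping, and choose $m$ so that the two groups are the sets where $s^{(m)}$ equals $+1$ and $-1$. Since $I=1$, each group runs gradient descent on its own loss during a global round.

First consider a round that starts at $4m$, and write the two group models as $4m+x_t^\pm$. As long as $|x_t^\pm|\le1$,

$$
x_{t+1}^\pm=x_t^\pm+\gamma\big(\alpha\mp(1-x_t^\pm)\big).
$$

Each such step has length at most $\gamma(2+\alpha)$. By induction, $|x_t^\pm|\le(2+\alpha)/5<\frac12$ for all $t\le G$.

At step $t$ the gap $x_t^--x_t^+$ increases by $\gamma(2-x_t^--x_t^+)\ge\gamma$, so $x_t^--x_t^+\ge\gamma t$. The sum $x_t^-+x_t^+$ changes by $\gamma\big(2\alpha-(x_t^--x_t^+)\big)$. Therefore

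$$
x_G^-+x_G^+\le\gamma G\Big(2\alpha-\frac{\gamma(G-1)}2\Big)=\frac15\Big(\frac2{25}-\frac{G-1}{10G}\Big)<0.
$$

So this round stays below $4m+1$, and its final average is below $4m$.

Each gradient step $w\mapsto w-\gamma f_i'(w)$ is nondecreasing in $w$, because $\gamma L\le1$. The same two conclusions therefore hold for a round that starts anywhere at or below $4m$. Since $\bar w^0=0$, induction over rounds gives $\bar w^t<4m+1\le4K+1$ for all $t$. Thus $f'(\bar w^t)=-\alpha$ for all $t$. ∎

### B.2 Proof of Theorem 2

For $N=1$ the claim follows from Theorem 1 with $\epsilon=0$ and $\epsilon_1=\tilde\epsilon$. Let $N\ge2$, so that $G\sigma^2/n\le V$.

First let $T\le G$, so that only one grouping $\mathsf S$ is used. Apply (A.6) given $\mathsf S$, and average over $\mathsf S$. The result is (A.6) with $B_t=V+\mathbb E\,q(H^t)$, where

$$
q(X):=G^2\|Q_0X\|_n^2+I^2\sum_{i=1}^N\|Q_iX\|_n^2\le G^2\|X\|_n^2.
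$$

The matrix $\mathbb E_{\mathsf S}Q_0$ is invariant under relabeling the workers, so it is a linear combination of $\mathrm{Id}$ and $J$. It annihilates $\mathbf 1$ and has trace $N-1$, so it equals $\rho(\mathrm{Id}-J)$. By (A.3), $\mathbb E_{\mathsf S}\sum_{i\ge1}Q_i=(1-\rho)(\mathrm{Id}-J)$. Since $H^0$ does not depend on $\mathsf S$, Assumption 2 gives $\mathbb E\,q(H^0)\le U$.

Put $\Sigma:=\sum_{s<T}\mathbb E\|\mathbf u^s\|^2$. For $t<T$, Assumption 1a, Cauchy–Schwarz and (A.2) give

$$
\mathbb E\|H^t-H^0\|_n^2\le L^2\,\mathbb E\|\bar{\mathbf w}^t-\bar{\mathbf w}^0\|^2\le2\gamma^2L^2G\Big(\Sigma+\frac{\sigma^2}{n}\Big).
$$

Now use $q(H^t)\le2q(H^0)+2q(H^t-H^0)$, followed by $\gamma^2G^2L^2\le\frac1{12}$ and $T\le G$:

$$
\begin{aligned}
4\gamma^2L^2\sum_{t<T}B_t&\le4\gamma^2L^2T(V+2U)+16\gamma^4L^4G^3T\Big(\Sigma+\frac{\sigma^2}{n}\Big)\\
&\le\gamma^2L^2T\Big(\frac{16}{3}V+8U\Big)+\frac{\Sigma}{9}.
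\end{aligned}
$$

Since $1-\gamma L\ge\frac19$, the left side of (A.6) absorbs $\Sigma/9$. We obtain

$$
\sum_{t<T}\mathbb E\|\nabla f(\bar{\mathbf w}^t)\|^2\le\frac2\gamma\big(f^0-\mathbb Ef(\bar{\mathbf w}^T)\big)+T\frac{\gamma L\sigma^2}{n}+8\gamma^2L^2T(V+U).
$$

For general $T$, apply this to each global round, including a final incomplete one, conditionally on the history before its grouping is drawn. Take expectations and add. The values of $f$ telescope, and (3) follows with $c_1=c_2=8$. ∎

## C Extension to the Multi-Level Case

**Proof of Theorem 3.** Let $A_\ell$ replace each row by the average over its block of $\mathcal C_\ell$. These matrices are orthogonal projections with nested ranges, and $A_0=J$, $A_M=\mathrm{Id}$. So the matrices $Q_\ell:=A_\ell-A_{\ell-1}$, for $1\le\ell\le M$, are orthogonal projections of rank $m_\ell-m_{\ell-1}$ that satisfy (A.3).

If any level aggregates at time $t+1$, the levels that do so form a set $\{\ell,\dots,M\}$. Their joint effect is $A_{\ell-1}=\mathrm{Id}-\sum_{k\ge\ell}Q_k$. Hence (A.4) holds with $I_k:=P_k$ and $G:=P_1$.

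The derivation of (A.6) used nothing about the hierarchy except (A.3), (A.4) and $I_k\le G$. Since $\|Q_\ell H^t\|_n^2=D_\ell(\bar{\mathbf w}^t)$, inequality (A.6) gives (4). ∎

**Comparison with Theorem D.1 of Wang et al.** Fix $1\le\ell<M$, and let $H$ have rows $\nabla F_j(\mathbf w)$. By (A.3),

$$
\sum_{k\le\ell}D_k(\mathbf w)=\|(A_\ell-J)H\|_n^2,\qquad\sum_{k>\ell}D_k(\mathbf w)=\|(\mathrm{Id}-A_\ell)H\|_n^2.
$$

Their multi-level assumption bounds these two quantities by constants $\hat\epsilon_\ell^2$ and $(\hat\epsilon'_\ell)^2$. The bracket in (4) is therefore at most

$$
P_1\frac{m_\ell-1}{n}\sigma^2+P_1^2\hat\epsilon_\ell^2+P_{\ell+1}\Big(1-\frac{m_\ell}{n}\Big)\sigma^2+P_{\ell+1}^2(\hat\epsilon'_\ell)^2.
$$

Their bound averages these same four terms over $\ell$, with the larger period $P_\ell$ in place of $P_{\ell+1}$ and with coefficients of at least $4\gamma^2L^2$. It therefore follows from (4).
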